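# Minimax exponents for barycenters in $(k,\alpha)$-convex sets: convexity, entropy and one-sided nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a barycenter, from bounded data, over a compact geodesic set $B$ with metric entropy $O(\varepsilon^{-D})$. Squared distances to the data and to the points of $B$ are assumed $(k,\alpha)$-convex on $B$, in the sense of Ahidar-Coutrix, Le Gouic and Paris. We determine the worst-case minimax rate over this class, up to logarithmic factors, for all $\alpha\ge2$ and $D>0$. The exponent obtained by these authors is minimax optimal exactly when $2\le D\le\alpha-2$. The empirical barycenter attains the optimal exponent in distance. It can miss it in excess risk, where a geometrically weighted barycenter attains it. No linear structure or curvature bound is assumed.

## 1 Introduction

Let $P$ be a Borel probability measure on a metric space $(S,d)$, let $B\subset S$, and let $X_1,\dots,X_n$ be independent with law $P$. Set
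$$F(b)=\int_S d(x,b)^2\,dP(x),\qquad F_n(b)=\frac1n\sum_{i=1}^n d(X_i,b)^2 .$$
Denote by $\bar b$ and $b_n$ minimizers over $B$ of $F$ and $F_n$. They are called the barycenter and the empirical barycenter.

Ahidar-Coutrix, Le Gouic and Paris (2018), cited below as ALP, call a function $f$ $(k,\alpha)$-convex on $B$ if
$$f(\gamma_t)\le(1-t)f(\gamma_0)+tf(\gamma_1)-\tfrac k2\,t(1-t)\,d(\gamma_0,\gamma_1)^\alpha \tag{1.1}$$
along every constant speed shortest path $\gamma:[0,1]\to B$. For squared distances, this property implies a variance inequality with exponent $\beta=2/\alpha$. Their Theorems 4 and 10 (see also Theorem 2.5 of the revised version) therefore give the following, under Assumptions (C) and (E) of Section 2.

**Theorem** (ALP). *Up to a logarithm when $D=2$, both $F(b_n)-F(\bar b)$ and $d(b_n,\bar b)^\alpha$ are $O_{\mathbb P}(n^{-\tau_0})$, where*
$$\tau_0=\frac{\alpha}{2\alpha-2+D}\quad\text{if }D<2,\qquad \tau_0=\frac1D\quad\text{if }D\ge2 .$$

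Section 2.4 of the revised version leaves open when such rates are optimal. Schötz (2019) proved related entropy bounds. Entropy-free parametric rates have since been obtained under curvature bounds, with extendibility or radius conditions where needed (Le Gouic et al., 2023; Escande, 2024; Brunel and Serres, 2025; Boukhateb et al., 2026). These parametric results concern quadratic growth of $F$. For general $\alpha$, the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2009) gives the entropy-free rate $n^{-1/(\alpha-1)}$. The lower bound of Hundrieser et al. (2024) addresses a different obstruction, namely proximity to measures with several barycenters.

To our knowledge, the best exponent available so far is thus $\max\{\tau_0,1/(\alpha-1)\}$. We show that the optimal exponent is
$$\tau=\begin{cases}\dfrac{\alpha-D_\alpha}{2\alpha-2-D_\alpha}&\text{if }D_\alpha<2,\\[2mm] 1/D_\alpha&\text{if }D_\alpha\ge2,\end{cases}\qquad\text{where}\quad D_\alpha=\min\Big\{D,\ \frac{\alpha D}{D+2},\ \alpha-1\Big\}. \tag{1.2}$$
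For instance, if $\alpha=3$ and $D=2$, both earlier bounds give $1/2$, whereas $\tau=3/5$.

The main difficulty is the absence of subgradients. In a normed space, convex losses can be bounded below by linear ones, as in Carmon et al. (2023). Linear classes can then be covered in $L_2$ through their combinatorial dimension (Mendelson and Vershynin, 2003). In a geodesic space, convexity supplies only one-sided approximations. We use the minimality of the barycenter to turn them into approximations in weighted $\ell_1$ norms. These are too weak for Dudley's entropy integral, but they control volumes of projections, and a theorem of Milman and Pisier (1987) then replaces chaining.

Section 2 states the upper bounds and Section 3 the lower bounds. The proofs are in Section 4. Appendix A states the facts from convex geometry that we use.

## 2 Convergence results

Throughout, $B$ is compact and is geodesic for the metric $d$. We fix $\alpha\ge2$ and $k,R,C_0,D>0$.

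**Assumption (C).** For all $x\in B$, and for $P$-almost all $x\in S$, the function $d(x,\cdot)^2$ is $(k,\alpha)$-convex on $B$ and bounded there by $R^2$.

**Assumption (E).** For all $\varepsilon>0$, the set $B$ is covered by at most $\exp((C_0/\varepsilon)^D)$ closed balls of radius $\varepsilon$ centered in $B$.

If $P(B)=1$, Assumption (C) says that $B$ is a $(k,\alpha)$-convex set of diameter at most $R$. In general, convexity for $P$-almost all $x$ is what the proof of Theorem 10 in ALP uses. Under (C), all the barycenters considered below are unique, by (4.1).

We also need a weighted estimator. For $n\ge3$, put
$$\ell=\log n,\qquad \zeta=\frac1{4\ell^3},\qquad q=\frac{1-\zeta}{1+\zeta},\qquad L=\lceil \ell^5\rceil .$$
Choose disjoint sets $I_1,\dots,I_L\subset\{1,\dots,n\}$, each of size $\lfloor n/L\rfloor$, and let
$$\tilde b_n=\arg\min_{b\in B}\ \sum_{s=1}^L q^s\sum_{i\in I_s}d(X_i,b)^2 .$$
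If $L>n$, let $\tilde b_n=b_n$. The weights depend only on $n$.

**Theorem 1.** *Suppose that (C) and (E) hold. There is a constant $C$, depending only on $k,\alpha,R,C_0,D$, such that for all $n\ge3$,*
$$\mathbb E\,d(b_n,\bar b)^\alpha\le C(\log n)^C\,n^{-\tau} \tag{2.1}$$
*and*
$$\mathbb E\,F(\tilde b_n)-F(\bar b)\le C(\log n)^C\,n^{-\tau}. \tag{2.2}$$

**Remark 2.** Suppose in addition that $d(z,\cdot)^\alpha$ is $(k,\alpha)$-convex for all $z\in B$. By Clarkson's inequality, this holds in $L^\alpha$ for a suitable $k$. Then Theorem 1 holds with $\alpha D/(D+\alpha)$ in place of $\alpha D/(D+2)$ in (1.2). The only change is in the proof of Lemma 7(b), where one takes $G=d(z,\cdot)^\alpha$ and $\varepsilon=t^{\alpha/(D+\alpha)}$. We do not claim optimality in this smaller class.

## 3 Lower bounds

ALP also describe (1.1) as the convexity of $t\mapsto f(\gamma_t)-\frac k2t^2d(\gamma_0,\gamma_1)^\alpha$. For $\alpha>2$ this is a stronger requirement. Theorem 1 uses only (1.1), and the examples below satisfy the stronger form. The results therefore hold under either reading.

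**Theorem 3.** *Let $\alpha\ge2$ and $D>0$. There exist a geodesic space $S$, a compact convex set $B\subset S$ satisfying (E), and constants $k,R,c>0$ with the following property. For all large $n$ and every $B$-valued estimator $\hat b$, some finitely supported $P$ satisfying (C) has*
$$\mathbb P\big(d(\hat b,\bar b)^\alpha\ge c\,n^{-\tau}\big)\ge\tfrac14 .$$
*On the same event, $F(\hat b)-F(\bar b)\ge \frac k2c\,n^{-\tau}$.*

*If $D\ge\min\{2,\alpha-2\}$, one can take $S=B$ to be a compact convex subset of a Banach space.*

**Corollary 4.** *Under (C) and (E), the worst-case minimax exponent is $\tau$, both for the loss $d(\cdot,\bar b)^\alpha$ and for the excess risk. It equals $\tau_0$ if and only if $2\le D\le\alpha-2$. For $\alpha>2$, it equals $1/(\alpha-1)$ if and only if $D\ge2\alpha-2$.*

**Remark 5.** For $D<\min\{2,\alpha-2\}$, our example places the data outside $B$, as the framework of ALP allows. In this range, no example can lie in a normed space. Indeed, when the functions $d(x,\cdot)$ are convex, comparing $\bar b$ with the midpoint of $\bar b$ and $b$ gives
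$$\int\big(d(x,b)^2-d(x,\bar b)^2\big)^2dP(x)\le8R^2\big(F(b)-F(\bar b)\big).$$
The classical theory (Massart and Nédélec, 2006) then gives the exponent $2/(2+D)$, which exceeds $\tau$ in this range. We do not determine the exponent in this range for general geodesic spaces under the extra condition $P(B)=1$.

The weights in (2.2) cannot simply be dropped.

**Theorem 6.** *Suppose that $2\le D_\alpha<\min\{D,\alpha-1\}$, as is the case for $\alpha=D=4$. Then $\tau'=\max\{1/D,(1+\tau)/\alpha\}$ is smaller than $\tau$. For every large $n$, there are $S$, $B$ and $P$ satisfying (C) and (E), with constants independent of $n$, such that almost surely*
$$F(b_n)-F(\bar b)\ge\tfrac14\,n^{-\tau'} .$$

## 4 Proofs

The letter $C$ denotes constants depending only on $k,\alpha,R,C_0,D$. We write $u\lesssim v$ for $u\le C\ell^Cv$. Since the losses are bounded, we may assume that $n$ is large.

Let $U\subset B$ be nonempty, closed and convex. Let $G$ be continuous and $(k,\alpha)$-convex, and let $u$ minimize $G$ over $U$. Letting $t\to0$ in (1.1), as in Theorem 10 of ALP, gives
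$$G(b)\ge G(u)+\tfrac k2\,d(b,u)^\alpha,\qquad b\in U. \tag{4.1}$$

### 4.1 Proof of Theorem 1

The proof uses three lemmas about fixed points $x_1,\dots,x_n$ for which the functions $f_i=d(x_i,\cdot)^2$ are as in (C). These functions are $2R$-Lipschitz on $B$. Put
$$D'=\min\Big\{D,\frac{\alpha D}{D+2}\Big\},\qquad\text{so that}\quad D_\alpha=\min\{D',\alpha-1\}.$$

Call $\mathcal N\subset U$ a *one-sided $t$-net* of $U$ if every $b\in U$ admits $b'\in\mathcal N$ with $f_i(b')\le f_i(b)+t$ for all $i$. Part (a) of the first lemma adapts the greedy core-set argument of Bădoiu and Clarkson (2003).

**Lemma 7.** *Let $U\subset B$ be nonempty, closed and convex, and let $t>0$.*

*(a) If some continuous $(k,\alpha)$-convex function $G$ has oscillation at most $\delta$ on $U$, then $U$ has a one-sided $t$-net with $\log|\mathcal N|\le C\delta\,t^{-\alpha}\log(n+n/t)$.*

*(b) In all cases, $U$ has a one-sided $t$-net with $\log|\mathcal N|\le C\,t^{-D'}\log(n+n/t)$.*

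*Proof.* (a) Fix $b\in U$ and put $U_0=U$. Given a closed convex set $U_s$ containing $b$, let $u_s$ minimize $G$ over $U_s$. Stop if $f_i(u_s)\le f_i(b)+t$ for all $i$. Otherwise choose an index $i$ violating this inequality, and choose $y\in\frac t2\mathbb Z$ with $f_i(b)\le y<f_i(b)+t/2$. Set $U_{s+1}=U_s\cap\{f_i\le y\}$, which still contains $b$.

We have $f_i(u_s)-f_i(u_{s+1})>t/2$, so $d(u_s,u_{s+1})>t/(4R)$. By (4.1),
$$G(u_{s+1})\ge G(u_s)+\tfrac k2\big(t/(4R)\big)^\alpha .$$
The procedure therefore stops after at most $C\delta t^{-\alpha}$ steps. Its last point is determined by the sequence of pairs $(i,y)$, and each pair has at most $n(2R^2/t+2)$ possible values. The possible last points form the required net.

(b) Cover $B$ by balls of radius $t/(4R)$, and select a point of $U$ in each ball that meets $U$. This gives $\log|\mathcal N|\le Ct^{-D}$.

Alternatively, cover $B$ by balls $B(z,\varepsilon)$ with $z\in B$. Each set $U\cap B(z,\varepsilon)$ is closed and convex, and $G=d(z,\cdot)^2$ has oscillation at most $\varepsilon^2$ on it. Applying (a) in each ball gives
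$$\log|\mathcal N|\le C\varepsilon^{-D}+C\varepsilon^2t^{-\alpha}\log(n+n/t).$$
Take $\varepsilon=t^{\alpha/(D+2)}$. ∎

The exponent $\tau$ enters through the function
$$\psi(\delta)=\max_{1\le j\le n}\sqrt{j/n}\ \min\big\{j^{-1/D'},(\delta/j)^{1/\alpha}\big\}.$$
We claim that
$$\psi(\delta)\le\sqrt{\delta\,n^{-\tau}}\qquad\text{for }\delta\ge n^{-\tau}. \tag{4.2}$$
Since $\psi(M\delta)\le M^{1/2}\psi(\delta)$ for $M\ge1$, it suffices to treat $\delta=n^{-\tau}$. Put
$$A_j=\sqrt{j/n}\,j^{-1/D'},\qquad A_j'=\sqrt{j/n}\,(n^{-\tau}/j)^{1/\alpha},$$
and note that $A'_j$ is nondecreasing in $j$. There are three cases.

- If $D'\ge\alpha-1$, then $\tau=1/(\alpha-1)$ and $A'_n=n^{-\tau}$.
- If $2\le D'<\alpha-1$, then $A_j\le A_n=n^{-\tau}$.
- If $D'<\min\{2,\alpha-1\}$, then $A_j$ decreases, and $A_j=A_j'=n^{-\tau}$ at the real value $j=n^{D'/(2\alpha-2-D')}$.

In each case $\min\{A_j,A'_j\}\le n^{-\tau}$ for all $j\le n$, which proves (4.2). Note also that $\tau\le1$.

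Now fix $w\in[0,\infty)^n$ and $v\in[0,1]^n$ such that
$$v_i\le w_i\ \text{ for all }i,\qquad W:=\sum_iw_i\ge n\ell^{-6}. \tag{4.3}$$
No upper bound on $w$ is imposed. Let $b_0$ minimize $\sum_iw_if_i$ over $B$, and set
$$g_i=f_i-f_i(b_0),\qquad G=\sum_iw_ig_i\ge0,\qquad B_\delta=\{b\in B:G(b)\le n\delta\}.$$
For independent uniform signs $\sigma_i$, define
$$Z_\delta=\sup_{b\in B_\delta}\sum_i\sigma_iv_ig_i(b).$$

**Lemma 8.** *For $n^{-\tau}\le\delta\le2R^2$,*
$$\mathbb EZ_\delta\le C\ell^{5/2}n\delta+C\ell^Cn\sqrt{\delta n^{-\tau}},\qquad \operatorname{Var}Z_\delta\lesssim n^{2-\tau}\delta .$$

*Proof.* The function $G/W$ is $(k,\alpha)$-convex, with oscillation at most $\ell^6\delta$ on $B_\delta$. By (4.1), and by the term $j=1$ in the definition of $\psi$,
$$t_0:=\max_i\sup_{B_\delta}|g_i|\lesssim\delta^{1/\alpha}\le C\sqrt n\,\psi(\delta). \tag{4.4}$$
The Efron–Stein inequality gives $\operatorname{Var}Z_\delta\le nt_0^2$. Together with (4.2), this proves the variance bound.

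Let $K\subset\mathbb R^n$ be the convex hull of the vectors $(v_ig_i(b))_{i\le n}$, for $b\in B_\delta$. It is compact and contains $0$. Denote the volume radius by $\operatorname{vrad}$ (see Appendix A). We will show that every orthogonal projection $\Pi$ of rank $j$ satisfies
$$\sqrt j\,\operatorname{vrad}\big(\Pi(K-K)\big)\le C\ell^{1/2}n\delta+C\ell^Cn\,\psi(\delta). \tag{4.5}$$
The bound on $\mathbb EZ_\delta$ then follows from (A.2) and (4.2).

If $j<\ell$, then (4.5) follows from (4.4), because $K-K$ lies in the Euclidean ball of radius $2\sqrt n\,t_0$. Assume from now on that $j\ge\ell$.

*Step 1: a net adapted to $\Pi$.* Let $(e_i)$ be the canonical basis, and put $\lambda_i=|\Pi e_i|$ and $\mu_i=\lambda_iv_i$. Since $\lambda_i\le1$ and $\sum_i\lambda_i^2=j$, we have $\mu_i\le w_i$ and $\sum_i\mu_i\le\sqrt{jn}$. The function
$$G'=\sum_i(w_i-\mu_i)g_i=G-\sum_i\mu_ig_i$$
is therefore convex, and $|G'|\le3nR^2$ on $B_\delta$. For integers $h$ with $|h|\le3nR^2+1$, consider the closed convex sets $U_h=B_\delta\cap\{G'\le h\}$. Put
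$$t=C\ell^C\min\big\{j^{-1/D'},(\delta/j)^{1/\alpha}\big\}.$$
As $\delta\ge1/n$, we have $\log(n+n/t)=O(\ell)$. If the constant in $t$ is large enough, Lemma 7 gives each nonempty $U_h$ a one-sided $t$-net $\mathcal N_h$ with at most $e^j$ points. The union $\mathcal N$ of these nets has at most $e^{3j}$ points.

*Step 2: from one-sided to two-sided approximation.* A point of $K$ has the form $(v_i\,\nu g_i)_i$, where $\nu$ is a finitely supported probability measure on $B_\delta$ and $\nu g=\int g\,d\nu$. Combining the atoms of $\nu$ successively along geodesics produces $b\in B$ with $g_i(b)\le\nu g_i$ for all $i$. In particular, $b\in U_h$ for $h=\lceil\nu G'\rceil$. Hence there is $b'\in\mathcal N_h$ such that
$$\Delta_i:=\nu g_i-g_i(b')\ge-t\qquad\text{for all }i.$$
The minimality of $b_0$ gives $G(b')\ge0$, and $b'\in U_h$ gives $G'(b')\le\nu G'+1$. Thus
$$\sum_i\mu_i\Delta_i=\big(\nu G-G(b')\big)+\big(G'(b')-\nu G'\big)\le n\delta+1\le2n\delta .$$
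Since $|\Delta_i|\le\Delta_i+2t$, we obtain
$$\sum_i\mu_i|\Delta_i|\le\rho:=2n\delta+2t\sqrt{jn}. \tag{4.6}$$

*Step 3: volumes.* Let $V$ be the convex hull of the unit vectors $\pm\Pi e_i/\lambda_i$, for $\lambda_i>0$. By (4.6), $\Pi\big((v_i\Delta_i)_i\big)\in\rho V$. So $\Pi K$ is covered by $|\mathcal N|$ translates of $\rho V$, and $\Pi(K-K)$ is covered by $|\mathcal N|^2$ translates of $2\rho V$. Comparing $j$-dimensional volumes and using (A.1),
$$\sqrt j\,\operatorname{vrad}\big(\Pi(K-K)\big)\le2e^6\rho\,\sqrt j\,\operatorname{vrad}(V)\le C\ell^{1/2}\rho .$$
Since $t\sqrt{jn}\lesssim n\psi(\delta)$, this is (4.5). ∎

The first term in Lemma 8 exceeds the localization level $n\delta$ by a logarithmic factor. For this reason, we perturb the weights only by the relative amount
$$\eta=\ell^{-3}.$$
Define the concave function $\Phi(w)=\min_{b\in B}\sum_iw_if_i(b)$, and write $\sigma v=(\sigma_iv_i)_i$.

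**Lemma 9.** *Under (4.3),* $\ \Phi(w)-\mathbb E\,\Phi(w+\eta\sigma v)\lesssim n^{1-\tau}$.

*Proof.* The signs are centered and symmetric, so the left-hand side equals $\mathbb EY$, where
$$Y=\sup_{b\in B}\Big\{\eta\sum_i\sigma_iv_ig_i(b)-G(b)\Big\}\ge0 .$$
By Lemma 8, there is $\delta_0$ with $n^{-\tau}\le\delta_0\lesssim n^{-\tau}$ such that $\eta\,\mathbb EZ_\delta\le n\delta/4$ for all $\delta\in[\delta_0,2R^2]$. Put $\delta_s=2^s\delta_0$, and let $s_*=O(\ell)$ be the first index with $\delta_{s_*}\ge R^2$. Points with $G(b)>nR^2$ do not contribute to $Y$. Therefore
$$Y\le\eta Z_{\delta_0}+\sum_{s=1}^{s_*}\big(\eta Z_{\delta_s}-n\delta_s/2\big)_+ .$$
Apply the inequality $(y-a)_+\le y^2/(4a)$ with $y=\eta(Z_{\delta_s}-\mathbb EZ_{\delta_s})$ and $a=n\delta_s/4$. It shows that each term of the sum has expectation at most $\operatorname{Var}(Z_{\delta_s})/(n\delta_s)\lesssim n^{1-\tau}$. ∎

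We now apply Lemma 9 conditionally on the sample, with $x_i=X_i$.

**Proof of (2.1).** Put $\Gamma_n=F(\bar b)-\mathbb E\min_BF_n$. By (4.1),
$$\Gamma_n=\mathbb E\big[F_n(\bar b)-F_n(b_n)\big]\ge\tfrac k2\,\mathbb E\,d(b_n,\bar b)^\alpha .$$
The sequence $\Gamma_n$ is nonincreasing, because $F_{n+1}$ is the average of its leave-one-out versions. It tends to $0$ by the uniform law of large numbers on the compact set $B$. It is thus enough to prove, for even $n$, that
$$\Gamma_{n/2}-\Gamma_n\lesssim n^{-\tau}, \tag{4.7}$$
and then to sum over the sample sizes $2n,4n,\dots$

We reach a random half-sample by many small perturbations. Start from $w^0_i=1/2$ and, with fresh independent signs, let
$$w_i^{s+1}=w_i^s+\eta\,\sigma_i^s\,v_i^s,\qquad v_i^s=w_i^s(1-w_i^s).$$
The coordinates of $w^s$ are independent, lie in $[0,1]$, and have laws symmetric about $1/2$. By Hoeffding's inequality, $(w^s,v^s)$ satisfies (4.3) with probability at least $1-e^{-n/8}$. Also $0\le\Phi\le nR^2$ on $[0,1]^n$. With $T=\lceil16\ell^7\rceil$, Lemma 9 gives
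$$\mathbb E\Phi(w^0)-\mathbb E\Phi(w^T)\lesssim n^{1-\tau}. \tag{4.8}$$

Next, $v_i^{s+1}=v_i^sAA'$, where $A=1+\eta\sigma_i^s(1-w_i^s)$ and $A'=1-\eta\sigma^s_iw_i^s$. Both factors lie in $[0,2]$ and have conditional mean $1$, and $|A-A'|=\eta$. The identity
$$\sqrt{AA'}=\tfrac12(A+A')-\tfrac12\big(\sqrt A-\sqrt{A'}\big)^2$$
shows that $\sqrt{AA'}$ has conditional mean at most $1-\eta^2/16$. Hence $\mathbb E(v_i^T)^{1/2}\le1/n$.

Round each $w_i^T$ to the nearest element $w_i^*$ of $\{0,1\}$, breaking ties by independent fair coins. The $w_i^*$ are independent fair bits, independent of the sample. Since $|w_i^T-w_i^*|\le(v_i^T)^{1/2}$, we have $\mathbb E|\Phi(w^T)-\Phi(w^*)|\le R^2$. With $M=\sum_iw^*_i$, inequality (4.8) becomes
$$\mathbb E\big[M(\Gamma_M-\Gamma_n)\big]=\mathbb E\Phi(w^0)-\mathbb E\Phi(w^*)\lesssim n^{1-\tau},$$
where the integrand is $0$ if $M=0$. The integrand is nonnegative, and $n/4\le M\le n/2$ with probability at least $1/4$. This proves (4.7). ∎

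**Proof of (2.2).** Let $m=\lfloor n/L\rfloor$, and let $\theta_s=\mathbb E\,d(X_i,\tilde b_n)^2$ for any $i\in I_s$. Comparing $\tilde b_n$ with $\bar b$ gives $\sum_sq^s\theta_s\le F(\bar b)\sum_sq^s$. Hence
$$\min_s\theta_s\le F(\bar b). \tag{4.9}$$

We next compare consecutive blocks. Fix $s<L$, and rescale all weights so that those on $I_s$ and $I_{s+1}$ equal $1+\zeta$ and $1-\zeta$. Let $w$ be obtained by replacing both of these values by $1$. Pair the indices $i_1,\dots,i_m$ of $I_s$ with the indices $i'_1,\dots,i'_m$ of $I_{s+1}$, and put
$$\xi'=\sum_j\sigma_je_{i_j},\qquad \xi''=-\sum_j\sigma_je_{i_j'},\qquad \xi=\xi'+\xi''.$$
Let $b_\sigma$ be the barycenter with weights $w+\zeta\xi$. Exchanging the observations within pairs preserves the law of the sample, so
$$\mathbb E\sum_i\xi_if_i(b_\sigma)=m(\theta_s-\theta_{s+1}).$$
Moreover, $\Phi(w+2\zeta\xi)\le\Phi(w+\zeta\xi)+\zeta\sum_i\xi_if_i(b_\sigma)$. Using the concavity of $\Phi$ twice, and $4\zeta=\eta$, we get
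$$\begin{aligned}\zeta m(\theta_{s+1}-\theta_s)&\le\mathbb E\Phi(w+\zeta\xi)-\mathbb E\Phi(w+2\zeta\xi)\\&\le\mathbb E\Phi(w)-\tfrac12\mathbb E\Phi(w+\eta\xi')-\tfrac12\mathbb E\Phi(w+\eta\xi'').\end{aligned}$$
Lemma 9 applies with $v$ equal to the indicator of $I_s$ or of $I_{s+1}$, since $\sum_iw_i\ge2m\ge n\ell^{-6}$. Thus $\theta_{s+1}-\theta_s\lesssim n^{-\tau}$. With (4.9), this gives $\theta_L-F(\bar b)\lesssim n^{-\tau}$.

Finally, fix $i\in I_L$, and let $b'$ be the weighted barycenter with $X_i$ omitted. The total weight is at least $q$. By (4.1) and the minimality of $b'$,
$$\tfrac k2\,q\,d(b',\tilde b_n)^\alpha\le q^L\big(f_i(b')-f_i(\tilde b_n)\big)\le2Rq^L\,d(b',\tilde b_n).$$
As $q^{L-1}\le2e^{-\ell^2/2}$, it follows that $d(b',\tilde b_n)\le C/n$. Since $b'$ is independent of $X_i$,
$$\mathbb EF(\tilde b_n)\le\mathbb EF(b')+C/n=\mathbb Ef_i(b')+C/n\le\theta_L+2C/n .$$
This completes the proof. ∎

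### 4.2 Proof of Theorem 3

The construction hides a codeword in many small coordinates. One larger coordinate records a bit of the codeword that cannot be predicted from the sample.

*Step 1: parameters.* Let $\mu=D_\alpha/(2\alpha-2-D_\alpha)$ if $D_\alpha<2$, and let $\mu=1$ otherwise. Then $0<\mu\le1$. Define
$$n_p=2^p,\quad m_p=\lceil n_p^\mu\rceil,\quad a_p=m_p^{-1/D_\alpha},\quad \delta_p=a_p\sqrt{m_p/n_p},\quad r_p=\delta_p^{1/\alpha},\quad h_p=\tfrac18\sqrt{m_p/n_p}.$$
We use only those $p$ for which $m_p\ge400$. From (1.2),
$$\delta_p\asymp n_p^{-\tau},\qquad m_pa_p^\alpha\le\delta_p\le1,\qquad \max\{a_p^2,\ m_pa_p^\alpha\}\le m_p^{-2/D}. \tag{4.10}$$
In addition,
$$a_p^2\le\delta_p\qquad\text{if }D\ge\min\{2,\alpha-2\}. \tag{4.11}$$
Indeed, if $D_\alpha\ge2$, then $\delta_p=a_p$. Otherwise, the condition on $D$ forces $D_\alpha\ge\alpha-2$, so that $a_p^2\le m_pa_p^\alpha$.

*Step 2: the norm.* Consider vectors $b=(t,y,u)$, where $t\in\mathbb R$, $y=(y_p)_p$ with $y_p\in\mathbb R^{m_p}$, and $u=(u_p)_p$ with $u_p\in\mathbb R$. Set
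$$H(b)=\max\{|t|+\|y\|_\infty,\ \|u\|_\infty\},\qquad Q(b)=t^2+\sum_p\big(a_p^{\alpha-2}|y_p|^2+r_p^{\alpha-2}u_p^2\big).$$
The vectors for which $\|b\|=(H(b)^2+Q(b))^{1/2}$ is finite form a strictly convex Banach space. Its shortest paths are therefore segments. Let
$$\Omega=\{|t|\le1,\ \|y_p\|_\infty\le a_p,\ |u_p|\le r_p\text{ for all }p\}.$$

By (4.10), $Q$ is bounded on $\Omega$. Let $\Delta\in\Omega-\Omega$. The $\alpha$-th power of the absolute value of any coordinate of $\Delta$ is at most $2^{\alpha-2}Q(\Delta)$. Hence
$$\|\Delta\|^\alpha\le CQ(\Delta). \tag{4.12}$$
Since $Q$ is quadratic, any sum of $Q$ and a convex function is $(k,\alpha)$-convex on $\Omega$, in the stronger sense, for a fixed $k>0$. This applies to every function $\|x-\cdot\|^2$.

To check (E), note that the block $y_p$ ranges in a ball of radius $2m_p^{-1/D}$ in a space of dimension $m_p$. Given $J$, discard the blocks with $p>J$. Cover each block with $p\le J$ at precision $2^{p-J}m_J^{-1/D}$. The total error is at most $Cm_J^{-1/D}$. By the volumetric bound, the logarithm of the number of points is at most
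$$C\sum_{p\le J}m_p(1+J-p)\le Cm_J .$$
The coordinates $(t,u)$ contribute $O(\log^2(1/\varepsilon))$ at precision $\varepsilon$, because $r_p$ decays geometrically. Thus $\Omega$ is compact, and its closed subsets satisfy (E).

*Step 3: an unpredictable bit.* Fix $p$, and drop it from the notation for $m,a,r,h,\delta$. Greedy selection and Hoeffding's inequality give a set $\Sigma_p\subset\{\pm1\}^m$ with $|\Sigma_p|\ge e^{m/8}$, whose distinct elements satisfy $\langle\omega,\omega'\rangle\le m/2$. For $\omega\in\Sigma_p$, define a law on $\{1,\dots,m\}\times\{\pm1\}^2$ by
$$\pi_\omega(j,s,s')=\frac{1+hs\omega_j}{4m}.$$
Its Kullback divergence from the uniform law is at most $h^2$.

Draw $\omega$ uniformly from $\Sigma_p$, observe $n_p$ samples from $\pi_\omega$, and let $\varpi$ be the posterior law of $\omega$. Fano's inequality gives
$$\mathbb E\max_\omega\varpi(\omega)\le\frac{n_ph^2+\log2}{m/8}\le\frac14 .$$
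We now use the argument of the leftover hash lemma (Impagliazzo et al., 1989). For independent uniform signs $\chi(\omega)$,
$$\mathbb E\Big|\sum_\omega\varpi(\omega)\chi(\omega)\Big|\le\Big(\mathbb E\sum_\omega\varpi(\omega)^2\Big)^{1/2}\le\frac12 .$$
Fix a choice of $\chi$ for which the expectation over the data is at most $1/2$. Every guess of $\chi(\omega)$ based on at most $n_p$ observations is then wrong with probability at least $1/4$.

*Step 4: the set $B$.* Put $\kappa=1/200$. For each $p$, define two families of points of $\Omega$, in which all unlisted coordinates vanish:

- $b_\omega$, for $\omega\in\Sigma_p$, has $y_p=\kappa a\omega$ and $u_p=\kappa r\chi(\omega)$;
- $x_{j,s,s'}$ has $t=s'$ and $y_p=sa\,e_j$.

Let $B$ be the closed convex hull of all these points, over all $p$. For every $\omega\in\Sigma_p$, the following inequality holds on $B$:
$$\frac{\chi(\omega)u_p}{\kappa r}\ \ge\ \frac{4\langle\omega,y_p\rangle}{\kappa am}-3. \tag{4.13}$$
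It suffices to check it at the generating points. At $b_\omega$ it is an equality. At the other codewords of block $p$, the right-hand side is at most $-1$. At all remaining generators $u_p=0$, and the right-hand side is negative because $\kappa m\ge2$.

*Step 5: the distributions.* We construct laws $P_\omega$ whose functions $F_\omega$ satisfy, for some $c_p$ and some $\Lambda\ge1$,
$$F_\omega(b)\ge c_p-\Lambda\frac hm\langle\omega,y_p\rangle\ \text{ on }B,\qquad F_\omega(b_\omega)\le c_p-\Lambda\kappa ah+3\kappa^2\delta. \tag{4.14}$$
We will use the bound $Q(b_\omega)\le2\kappa^2\delta$, which follows from (4.10).

Suppose first that $D\ge\min\{2,\alpha-2\}$. Take $S=B$, and let $P_\omega$ be the law of $x_{j,s,s'}$ under $\pi_\omega$. For $x=x_{j,s,s'}$ and $b\in B$,
$$H(x-b)\ge1+a-s't-sy_{p,j}\ge0,$$
and the first inequality is an equality at $b=b_\omega$. Also
$$Q(x-b)=1+a^\alpha-2s't-2a^{\alpha-1}sy_{p,j}+Q(b).$$
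Under $\pi_\omega$, the sign $s'$ is centered and $sy_{p,j}$ has mean $\frac hm\langle\omega,y_p\rangle$. Expanding the square and using (4.11) gives (4.14), with $c_p=(1+a)^2+1+a^\alpha$ and $\Lambda=2(1+a+a^{\alpha-1})$.

For the remaining values of $D$, we add points to $B$. For a large constant $A$, the functions
$$\varphi_{p,j,s}(b)=\big(A^2-sy_{p,j}+Q(b)\big)^{1/2}$$
are $1$-Lipschitz on $B$ and exceed $\operatorname{diam}B$. For each $(p,j,s)$, add a point $z_{p,j,s}$ and join it to every $b\in B$ by a segment of length $\varphi_{p,j,s}(b)$. Let $S$ be the resulting space, with its path metric.

A path between points of $B$ that passes through an added point has length greater than $\operatorname{diam}B$. So $B$ keeps its metric and is convex in $S$. The Lipschitz property gives $d(z_{p,j,s},\cdot)=\varphi_{p,j,s}$ on $B$. The distance between two added points is $\min_B(\varphi+\varphi')$, where $\varphi,\varphi'$ are their functions. This minimum is attained, so $S$ is geodesic.

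Let $P_\omega$ be the law of $z_{p,j,s}$ under $\pi_\omega$. Then (C) holds by (4.12), and (4.14) holds with $c_p=A^2$ and $\Lambda=1$.

*Step 6: conclusion.* Since $\delta=8ah$, (4.14) shows that the barycenter $\bar b=(\bar t,\bar y,\bar u)$ of $P_\omega$ satisfies
$$\frac{\langle\omega,\bar y_p\rangle}{m}\ge\kappa a(1-24\kappa)\ge\frac78\kappa a .$$
By (4.13), $\chi(\omega)\bar u_p\ge\kappa r/2$.

Given $n$, choose $p$ with $n\le n_p<2n$. Use the sign of the $u_p$-coordinate of $\hat b$ as a guess for $\chi(\omega)$. By Step 3, for some $\omega$ this guess is wrong with probability at least $1/4$. Whenever it is wrong,
$$d(\hat b,\bar b)^\alpha\ge(\kappa/2)^\alpha\delta_p\ge c\,n^{-\tau}.$$
The bound on the excess risk follows from (4.1). ∎

### 4.3 Proof of Corollary 4

The first statement combines Theorems 1 and 3. Formula (1.2) is nonincreasing in $D_\alpha$, and strictly decreasing if $\alpha>2$.

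If $D<2$, then $\tau\ge(\alpha-D)/(2\alpha-2-D)>\tau_0$, because
$$(\alpha-D)(2\alpha-2+D)-\alpha(2\alpha-2-D)=D(2-D)>0 .$$
If $D\ge2$, then $\tau=1/D$ exactly when $D_\alpha=D$, that is, when $D\le\alpha-2$.

Finally, for $\alpha>2$, we have $\tau=1/(\alpha-1)$ exactly when $D_\alpha=\alpha-1$, that is, when $D\ge2\alpha-2$. ∎

### 4.4 Proof of Theorem 6

The example adapts the overfitting construction of Shalev-Shwartz et al. (2009); see also Burla and Livni (2026).

Here $\tau=1/D_\alpha$ exceeds both $1/D$ and $1/(\alpha-1)$, so $\tau'<\tau$. Put $a=n^{-\tau}$ and $r=n^{-\tau'}$. Then $\max\{a^\alpha,r^\alpha\}\le a/n$.

Consider pairs $b=(y,z)$, where $y\in\mathbb R^{2n}$ and $z$ is indexed by the subsets $T\subset\{1,\dots,2n\}$. Set
$$Q(b)=a^{\alpha-2}|y|^2+r^{\alpha-2}|z|^2,\qquad \|b\|^2=\max\{\|y\|_\infty,\|z\|_\infty\}^2+Q(b).$$
Let $B$ be the convex hull of the points $v_T=(a\mathbf 1_T,\,re_T)$. On $B$ we have $Q\le3a$, and (4.12) holds on $B-B$ uniformly in $n$.

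The $y$-part of $B$ has dimension $2n$ and radius $O(n^{-1/D})$, so its entropy is $O(\varepsilon^{-D})$. For the $z$-part, an average of $N$ independently sampled vertices approximates a given point within $2r/\sqrt N$ in mean (Maurey's argument). Since $D\ge2$ and $nr^D\le1$, its entropy at any scale $\varepsilon\le4r$ is at most
$$Cn(r/\varepsilon)^2\le Cn(r/\varepsilon)^D\le C\varepsilon^{-D}.$$
Thus (E) holds uniformly in $n$.

As in Step 5 of Section 4.2, for a large constant $A$ we can add points $x_1,\dots,x_{2n}$ such that
$$d(x_j,b)^2=A^2-y_j+\frac1{2n}\sum_iy_i+\max_{T\not\ni j}z_T+\frac{Q(b)}{10},\qquad b\in B.$$
Let $P$ be uniform on these points. Then (C) holds uniformly in $n$.

Let $T_0$ be the set of observed indices. In $F_n$, drop the terms containing a maximum, and replace $Q$ by its tangent at $v_{T_0}$. This gives an affine minorant of $F_n$ on $B$ that is exact at $v_{T_0}$. For $T\ne T_0$, its value at $v_T$ exceeds its value at $v_{T_0}$ by at least
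$$\frac a{2n}|T\triangle T_0|-\frac15\big(a^\alpha|T_0\setminus T|+r^\alpha\big)>0 .$$
Hence $b_n=v_{T_0}$.

In $F$, the linear terms cancel. At least half of the indices lie outside $T_0$, so $F(b_n)\ge A^2+r/2$. On the other hand, $F(v_{\{1,\dots,2n\}})\le A^2+a$. Since $a=o(r)$, the theorem follows. ∎

## A Background in convex geometry

Let $V$ be a compact convex subset of a $j$-dimensional Euclidean space. Its volume radius $\operatorname{vrad}(V)$ is the radius of a ball with the same $j$-dimensional volume. Below, $\mathbf g$ is a standard Gaussian vector and all constants are absolute.

Urysohn's inequality states that $\operatorname{vrad}(V)\,\mathbb E|\mathbf g|\le\mathbb E\sup_{z\in V}\langle\mathbf g,z\rangle$. If $V$ is the convex hull of at most $2n$ unit vectors, it gives
$$\sqrt j\,\operatorname{vrad}(V)\le C\sqrt{\log(2n)}. \tag{A.1}$$

The following converse is due to Milman and Pisier (1987). See also Chapter 9 of Pisier (1989), and E. Milman (2015) for its use in bounding mean widths.

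**Theorem 10** (Milman and Pisier). *Let $K\subset\mathbb R^n$ be compact, convex and symmetric. Let $v_j(K)$ be the supremum of $\operatorname{vrad}(\Pi K)$ over all orthogonal projections $\Pi$ of rank $j$. Then*
$$\mathbb E\sup_{z\in K}\langle\mathbf g,z\rangle\le C\sum_{j=1}^n\frac{\log(1+j)}{\sqrt j}\,v_j(K).$$

Rademacher averages are at most $\sqrt{\pi/2}$ times the corresponding Gaussian averages. If $K$ is compact, convex and contains $0$, then $K\subset K-K$, and therefore
$$\mathbb E\sup_{z\in K}\sum_i\sigma_iz_i\le C\log^2(2n)\,\max_{j\le n}\sqrt j\,v_j(K-K). \tag{A.2}$$
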